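# On the Convergence Time of Proof of Swarm Based Ensemble Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof of Swarm (PoSw) is a voting procedure with which the classifiers of a federated network agree on a class label. Raza, Tran, Koehl and Li, who introduced it, state that it reaches a consensus within $K(K-1)$ rounds for $K$ labels and any number of devices. We show that this statement is false, so it has no proof at full strength. An explicit input with seven labels and no ties needs 46 rounds instead of at most 42, and for every prime $K\ge 7$ the same construction needs more than $K(K-3)^2/4$ rounds. We then give a short proof of a corrected theorem: PoSw always converges, within a number of rounds bounded in terms of $K$ alone, and the bound $K(K-1)$ holds whenever no label regains the lead after losing it. A one-line amendment of the algorithm makes the bound $K(K-1)$ valid for every input.

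## 1 Introduction

In federated learning (FL), several devices train a common model and may then adapt it to their own data. The adapted models can disagree about a new sample, so the devices need a rule for settling on an answer. When the rule is iterative, each round costs a broadcast, and it matters how many rounds can occur.

Raza, Tran, Koehl and Li [1] proposed such a rule, called PoSw. Devices that support a leading label keep their votes, while the others try their next most probable label. The main theorem of [1] is the following assertion.

> **Claim** ([1, Theorem 1]). For all $N>1$ and $K>1$, every run of PoSw with $N$ devices and $K$ labels reaches a consensus within $K(K-1)$ rounds.

Our aim was to simplify its proof. That cannot be done for the Claim as stated, because the Claim is false. We know of no earlier correction or alternative proof. This paper makes three contributions.

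1. We refute the Claim with inputs whose running time grows cubically in $K$ (Theorem 1). No bound of order $K^2$ is therefore possible.
2. We give a short proof that PoSw always converges, and a sufficient condition for the bound $K(K-1)$ (Theorem 2).
3. We amend the algorithm so that the bound $K(K-1)$ holds unconditionally (Corollary 1).

Section 2 reviews earlier work, and Section 3 contains the results and their proofs. Section 4 works through two instances. Section 5 compares our analysis with the original one, Section 6 describes what remains open, and Section 7 concludes.

## 2 Background and Related Work

The works below provide context and some of the ideas. No result from them is assumed in our proofs.

### 2.1 Consensus over Predictions

The closest work is [1]. The algorithm comes from there, as does the observation that a device which keeps moving meets every label within $K-1$ moves. Magureanu and Usher [2] also combine local predictions through a consensus protocol, but they analyse a randomised gossip protocol with two labels.

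### 2.2 Iterative Voting

PoSw can be viewed as iterative plurality voting. Meir, Polukarov, Rosenschein and Jennings [3, Section 4.1] bound the convergence time when strategic voters move one at a time. They use the monotonicity of the winning score, and they count candidates that can never win again. Both ideas appear in our proof of Theorem 2.

Kloeckner [4] and Weigel, Berriaud and Wattenhofer [5] exhibit cycles when voters move simultaneously. Their update rules differ from that of PoSw, which cannot cycle. Our lower bound uses the folklore device of weighting groups by powers of two, so that each group outweighs all earlier ones together.

## 3 Proposed Analysis

Device $i$ has a probability $p_i(c)$ for each label $c$. Its *ranking* lists the $K$ labels by decreasing probability, with any ties broken once at the start. The algorithm of [1] runs as follows.

1. At time $t=0$, each device votes for the first label in its ranking.
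2. Let $S_t(c)$ be the set of devices voting for $c$ at time $t$. The *score* of $c$ is the pair
$$\Big(|S_t(c)|,\ \sum_{i\in S_t(c)}p_i(c)\Big).$$
Scores are compared lexicographically. The labels of highest score are the *leaders*, and they form a nonempty set $\mathcal C_t$.
3. If every device votes for a leader, the algorithm stops.
4. Otherwise a *round* takes place. Devices voting for a leader stay. Every other device moves to the next label in its ranking, returning to the first label after the last. Time increases by one, and the algorithm returns to Step 2.

Let $T$ be the stopping time, which is the number of rounds. The case studies in [1] also count the initial broadcast as a round. That convention adds one to all our counts and only strengthens the counterexample.

The slow inputs consist of two equal blocs of devices that chase each other around the labels without meeting. One bloc holds the lead while the other moves. Before the moving bloc catches up, a small group of devices, which we call a trigger, arrives at its label and hands it the lead.

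**Theorem 1.** *For every prime $K\ge7$ there is an input for which*
$$T\ \ge\ \frac{K(K-3)^2}{4}+\frac{(K-1)^2}{2}\ >\ K(K-1).$$
*No device has two equal probabilities, and each of these rounds is decided by a single label having strictly the most votes.*

*Proof.* Identify the labels with the integers modulo $K$, and put $h=(K-1)/2$. Let $g_0\ge g_1\ge\dots\ge g_{n-1}$ consist of $K$ copies of each of $h,h-1,\dots,2$, followed by $h$ copies of $1$. Thus $n=K(h-1)+h$. Put $g_n=0$, and define strictly increasing times by
$$t_0=0,\qquad t_{j+1}=t_j+K-g_j-g_{j+1}\quad(0\le j<n).$$

*The input.* We write a ranking as $r(0),\dots,r(K-1)$, where $r$ is a permutation of the residues modulo $K$. For $0\le s<K$, the label $r(s)$ receives probability $2(K-s)/(K(K+1))$. There are two kinds of groups.

- Two *blocs* have $2^n$ devices each. Their rankings are $s\mapsto -h+2s$ and $s\mapsto h+2s$. These are permutations because $K$ is odd, and a move adds $2$ to the label of a bloc.
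- For $0\le k<n$, *trigger* $k$ has $2^k$ devices with the ranking $r_k(s)=s+e_k(s)$, where
$$e_k(s)=\begin{cases}-g_k&\text{if } s\equiv t_k,\\ 1&\text{if } s\equiv t_k-1,\dots,t_k-g_k,\\ 0&\text{otherwise.}\end{cases}$$
This map permutes $g_k+1$ consecutive residues cyclically and fixes the others.

For $t_j\le t<t_{j+1}$, put $u(t)=g_j+t-t_j$. Then
$$0<g_j\le u(t)<K-g_{j+1}.\tag{1}$$
Since $K$ is odd, the labels $t-u(t)$ and $t+u(t)$ are distinct. They will be the votes of the two blocs at time $t$.

*No trigger arrives early.* We first show that
$$r_k(t)\not\equiv t\pm u(t)\qquad\text{whenever } k<n \text{ and } 0\le t<t_k.\tag{2}$$
It suffices to prove $|e_k(t)|<d$, where $d=\min\{u(t),K-u(t)\}$. Note that $|e_k(t)|\le g_k$. Let $t_j\le t<t_{j+1}$, so that $j<k$.

- If $t>t_j$, then $u(t)>g_j\ge g_{j+1}$. Together with (1), this gives $d>g_{j+1}\ge g_k$.
- If $t=t_j$ and $g_j>g_k$, then $d=g_j>g_k$.
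- If $t=t_j$ and $g_j=g_k$, then $d=g_k$ and $t_k-t\equiv-2g_k(k-j)$. This residue is nonzero, because $K$ is prime and $0<k-j<K$. Hence $e_k(t)\in\{0,1\}$, which suffices when $g_k\ge2$. When $g_k=1$ we have $k-j<h$, so the residue is $K-2(k-j)\in[3,K-2]$, and $e_k(t)=0$.

This proves (2).

*The run.* We show by induction on $t<t_n$ that, if $t_j\le t<t_{j+1}$, then at time $t$:

- (i) one bloc votes for $t-u(t)$ and the other for $t+u(t)$;
- (ii) trigger $j$ votes for $t-u(t)$;
- (iii) each trigger $k>j$ votes for $r_k(t)$.

These statements hold at $t=0$, where $u(0)=h$. Suppose they hold at time $t$. The label $t-u(t)$ has at least $2^n+2^j$ votes. By (ii), (iii) and (2), only triggers $0,\dots,j-1$ can join the other bloc, so $t+u(t)$ has at most $2^n+2^j-1$ votes. Any remaining label has at most $2^n-1$ votes. Hence $t-u(t)$ is the only leader, and the algorithm does not stop at time $t$.

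In the ensuing round, the leading bloc and trigger $j$ stay, while the other bloc adds $2$ to its label. The blocs therefore vote for $(t+1)-(u(t)+1)$ and $(t+1)+(u(t)+1)$, respectively. By (2), each trigger $k>j$ moves to $r_k(t+1)$.

If $t+1<t_{j+1}$, then $u(t+1)=u(t)+1$, and (i)–(iii) follow. If $t+1=t_{j+1}<t_n$, then
$$u(t)+1=K-g_{j+1}\equiv-u(t+1),$$
so (i) holds with the blocs exchanged. Trigger $j+1$ now votes for $r_{j+1}(t_{j+1})=t_{j+1}-g_{j+1}$, which gives (ii), and (iii) has already been checked. This completes the induction.

*The count.* It follows that
$$T\ge t_n=g_0+\sum_{j<n}(K-2g_j)=h+K(h-1)^2+h(K-2)=\frac{K(K-3)^2}{4}+\frac{(K-1)^2}{2}.$$
For $K\ge7$, the first term on the right is at least $K(K-3)$ and the second exceeds $2K$. Their sum therefore exceeds $K(K-1)$. ∎

We turn to what is true. Say that a label is *dethroned* at time $t$ if it lies in $\mathcal C_{t-1}\setminus\mathcal C_t$.

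**Theorem 2.** *Let $N,K>1$, and let $m\le\min\{N,K!\}$ be the number of distinct rankings among the devices.*

- *(a) PoSw always stops, and $T\le 2^mK(K-1)$.*
- *(b) If no dethroned label becomes a leader again, then $T\le K(K-1)$.*
- *(c) If at every time a single label has the most votes, then $T\le N(K-1)$.*

*Proof.* Divide the times $0\le t<T$ into *phases*, starting a new phase whenever a label is dethroned. Within a phase the set of leaders can only grow, so a device that reaches a leader stays there.

A phase contains at most $K-1$ times. Otherwise take $K$ consecutive times in it, and a device that votes for a non-leader at the last of them. This device voted for a non-leader at all $K$ times, so it kept moving and visited every label. But some label was a leader throughout, a contradiction.

It remains to count phases. In (b), each phase after the first removes a label for good, and a leader always remains. So there are at most $K$ phases.

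For (a) and (c), a leader keeps all its voters in the next round. Hence the top score never falls, and it rises strictly whenever a label is dethroned. Different phases therefore begin with different top scores. A score is determined by a label and its set of voters, and devices with the same ranking always vote together. So there are at most $2^mK$ scores, which gives (a). In (c) the top vote count itself rises at each dethronement, so there are at most $N$ phases. ∎

The condition in (b) can be enforced without further messages, since every device already computes each $\mathcal C_t$.

**Corollary 1.** *Amend Step 2 so that the leaders are the labels of highest score among those not dethroned at an earlier time. Then $T\le K(K-1)$ for every input with $N,K>1$.*

*Proof.* The labels in $\mathcal C_{t-1}$ are still eligible at time $t$, so $\mathcal C_t$ is never empty. No dethroned label leads again. The proof of Theorem 2(b) uses nothing else about how leaders are chosen. ∎

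## 4 Case Studies

Two instances of Theorem 1 illustrate the failure of the Claim.

### 4.1 Case Study 1: When there are seven labels

For $K=7$ we have $n=17$ and $N=3\cdot2^{17}-1=393{,}215$. The blocs have $2^{17}$ devices each, with rankings $(4,6,1,3,5,0,2)$ and $(3,5,0,2,4,6,1)$. Table 1 gives the rest of the input and the run, as obtained from the formulas in the proof.

**Table 1.** The run for $K=7$. Row $j$ covers the times $t_j\le t<t_{j+1}$.

| $j$ | Ranking of trigger $j$ ($2^j$ devices) | Times | Leader | Votes of the other bloc |
|---|---|---|---|---|
| 0 | 4 1 2 3 5 6 0 | 0 | 4 | 3 |
| 1 | 1 5 2 3 4 6 0 | 1 | 5 | 4 |
| 2 | 1 2 6 3 4 5 0 | 2 | 6 | 5 |
| 3 | 1 2 3 0 4 5 6 | 3 | 0 | 6 |
| 4 | 0 2 3 4 1 5 6 | 4 | 1 | 0 |
| 5 | 0 1 3 4 5 2 6 | 5 | 2 | 1 |
| 6 | 0 1 2 4 5 6 3 | 6–7 | 3 | 2, 4 |
| 7 | 1 6 2 3 4 5 0 | 8–10 | 6 | 3, 5, 0 |
| 8 | 0 1 3 4 2 5 6 | 11–13 | 2 | 6, 1, 3 |
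| 9 | 5 1 2 3 4 6 0 | 14–16 | 5 | 2, 4, 6 |
| 10 | 0 2 3 1 4 5 6 | 17–19 | 1 | 5, 0, 2 |
| 11 | 0 1 2 3 5 6 4 | 20–22 | 4 | 1, 3, 5 |
| 12 | 1 2 0 3 4 5 6 | 23–25 | 0 | 4, 6, 1 |
| 13 | 0 1 2 4 5 3 6 | 26–29 | 3 | 0, 2, 4, 6 |
| 14 | 0 2 1 3 4 5 6 | 30–34 | 1 | 3, 5, 0, 2, 4 |
| 15 | 6 1 2 3 4 5 0 | 35–39 | 6 | 1, 3, 5, 0, 2 |
| 16 | 0 1 2 3 5 4 6 | 40–45 | 4 | 6, 1, 3, 5, 0, 2 |

The blocs first agree at time 46, whereas the Claim promises a consensus by time 42. Under the amendment of Corollary 1, only label 3 remains eligible after time 6, and the run stops by time 12.

### 4.2 Case Study 2: When the algorithm stops at a majority

Corollary 1 of [1] allows the algorithm to stop once a label has a majority of the votes. Its threshold is printed as $\lfloor K/2\rfloor+1$, but the accompanying words show that $\lfloor N/2\rfloor+1$ is meant.

This shortcut does not rescue the Claim. A label with a majority keeps its voters and is never dethroned. In our construction the leader changes at time $t_{n-1}=t_n-(K-1)$, so no label has a majority before then. For $K=11$ this time is $216$, while $K(K-1)=110$.

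## 5 Comparison

The proof in [1] splits into nested scenarios according to how the vote counts change, and it has two gaps.

First, it estimates the time needed for the leaders to gain *one more vote*, and then takes that estimate as the length of the whole run. Theorem 1 shows that this gap cannot be closed. In our runs the top vote count rises at every change of leader, but there are about $K^2/2$ such changes.

Second, its Scenario 2b treats the probability sum of a label as fixed, in order to exclude the return of a former leader. That sum depends on which devices currently vote for the label.

The proof of Theorem 2 avoids the scenarios by bounding the length of a phase once and then counting phases. Table 2 collects the resulting bounds.

**Table 2.** Bounds on the number of rounds.

| Setting | Bound | Status |
|---|---|---|
| PoSw, all inputs | $K(K-1)$ | False (Theorem 1) |
| PoSw, all inputs | $2^mK(K-1)$ | Theorem 2(a) |
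| PoSw, no label regains the lead | $K(K-1)$ | Theorem 2(b) |
| PoSw, no tie for the most votes | $N(K-1)$ | Theorem 2(c) |
| Amended PoSw, all inputs | $K(K-1)$ | Corollary 1 |

## 6 Further Discussions

Our slow inputs use exponentially many devices. The Claim allows this, since it covers every $N$, but these inputs say little about typical performance. In particular, they do not contradict the experiments of [1], which have $N=K=5$, and we have not decided whether the bound holds in that case.

A wide gap also remains between Theorem 1 and Theorem 2(a). We do not know whether the unamended algorithm always stops after polynomially many rounds. Finally, the amendment can change the label that is returned, so its effect on classification accuracy would have to be measured.

## 7 Conclusions

The bound of $K(K-1)$ rounds stated for PoSw fails with seven labels, and the worst case is at least cubic along prime values of $K$. Convergence itself holds and follows from a short count of phases. The same count proves the original bound when no label regains the lead, and hence for all inputs once dethroned labels are barred from leading again.
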